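\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\A}{\mathsf{A}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\IS}{\mathsf{IS}}
\newcommand{\dIA}{\mathsf{dIA}}
\newcommand{\Eli}{\mathsf{Eli}}
\newcommand{\Dem}{\mathsf{Dem}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\Lex}{\mathsf{Lex}}
\newcommand{\One}{\mathsf{One}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\lt}{\vartriangleleft}
\newcommand{\nlt}{\ntriangleleft}
\newcommand{\bl}{\blacktriangleleft}
\newcommand{\sto}{\twoheadrightarrow}

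\begin{document}
\title{Universal and Non-Universal Liftings in Preference-Incomplete Structured Argumentation Frameworks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which dependencies among defeats can arise in ASPIC$^+$ when partially known preferences among arguments come from an unknown priority among rules and premises, through a lifting that is ordinal and transitive and respects dominance. Call a lifting \emph{universal} if, under the last-link principle and with auxiliary arguments that attack nothing, it reproduces every defeat-incomplete framework with dependencies at polynomial cost. For total priorities with ties allowed, we classify the liftings that depend only on the priority levels a set occupies. All are universal except three: the elitist lifting, the democratic lifting, and a degenerate variant of the latter. For partial priorities, a lifting is universal if and only if its verdicts are not closed under intersection of priorities; in particular, the elitist and democratic liftings become universal. In both classifications, the exceptions fail on the same three-argument framework, whatever auxiliary arguments are used. Under the weakest-link principle, our constructions cover the frameworks in which no argument is both a source and a target of uncertain defeats. Finally, for all polynomial-time liftings and explicitly listed arguments, we give a P versus NP-complete dichotomy for the existence of a completion.
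\end{abstract}

\sloppy
\section{Introduction}

\paragraph{Context} An agent who does not know how an opponent weighs arguments does not know which attacks that opponent counts as defeats. Abstract models describe this situation by a set of \emph{completions}, each of them a framework in the sense of Dung \cite{dung}. In the simplest model, uncertain defeats vary independently \cite{baumeister}. In the most general one, they are subject to arbitrary Boolean \emph{dependencies} \cite{fazzinga}. Since abstract models can rest on assumptions that fail for structured arguments \cite{dewinter}, one wants to know how much of this range a structured formalism such as ASPIC$^+$ \cite{mp} really needs.

\paragraph{Motivation and previous work} For uncertain rules and premises, implicative dependencies among arguments suffice \cite{proietti}. For uncertain preferences, Yuste-Ginel \cite{yg} rules out several small classes of dependencies and conjectures a non-trivial upper threshold, partly in the hope of obtaining complexity bounds. In that model, any relation that fits the agent's information is a possible preference. In applications, however, preferences among arguments are usually \emph{lifted} from a priority among rules and premises, and \cite{yg} leaves this level open. A threshold for arbitrary relations would not settle it, because discarding the relations that are not lifted can create new dependencies.

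Many liftings are available. The elitist and democratic ones are standard \cite{mp}, and alternatives have been proposed and examined for consistency \cite{young,dyrkolbotn}. The closest general study is that of Maly and Wallner \cite{maly}, who compare and characterise liftings by postulates, for a known priority. The search for unknown preferences that fit given data has been studied for particular models, such as orders on abstract arguments \cite{zaninotto} and hierarchies of criteria \cite{wilson}. We know of no earlier classification of liftings by the uncertainty they generate.

\paragraph{Focus and methodology} We keep the frameworks of \cite{yg}, retain the completions that a given lifting can produce, and ask \emph{for which liftings a non-trivial threshold exists at all}. We consider all liftings that satisfy three basic conditions (Definition~\ref{def:lifting}), and we measure expressivity up to auxiliary arguments. The first two results below are for the last-link principle; Corollary~\ref{cor:weakest} gives their weakest-link counterpart.
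\begin{itemize}
\item For total priorities and liftings that depend only on occupied levels, a threshold exists only for the two standard liftings of ASPIC$^+$ and for one variant in which adding a weaker element can strengthen a set. Every other such lifting realises all dependencies at polynomial cost (Theorem~\ref{thm:total}).
\item For partial priorities, a threshold exists only for liftings closed under intersection. These never rank two disjoint sets unless each element of one is below each element of the other. All remaining liftings, including the standard two, realise all dependencies at polynomial cost (Theorem~\ref{thm:partial}).
\item For every polynomial-time lifting, the existence of a completion of an explicitly given framework is in P if the lifting is closed under minimum, maximum or intersection, and is NP-complete otherwise (Theorem~\ref{thm:complexity}).
\end{itemize}
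The use of closure under an operation comes from constraint satisfaction. For constraints of bounded size, complexity dichotomies are known over the rational order \cite{bk} and over partial orders \cite{kp}. They do not say which sets of completions arise, and our two expressivity theorems are proved without them and without complexity assumptions. Theorem~\ref{thm:complexity} does use \cite{bk}. The conjecture of \cite{yg} about arbitrary relations is a separate question, which we do not address.

\section{Background}

\subsection{Abstract frameworks with uncertain defeats}

An \textbf{abstract argumentation framework} (AF) is a finite directed graph $\ang{\A,\D}$ of arguments and defeats \cite{dung}. Its \textbf{restriction} to $V\subseteq\A$ is $\ang{V,\D\cap(V\times V)}$.

\begin{definition}[\cite{fazzinga}]
A \textbf{dep-IAF} is a tuple $\dIA=\ang{\A,\D^F,\D^?,\Delta}$. Here $\D^F,\D^?\subseteq\A\times\A$ are disjoint sets of fixed and uncertain defeats, and $\Delta$ is a set of non-empty clauses whose propositional variables are the elements of $\D^?$. Its \textbf{completions} are the AFs $\ang{\A,\D^F\cup M}$ such that $M\subseteq\D^?$ is a model of $\Delta$.
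\end{definition}

Positive, negative and mixed clauses are the $\mathsf{OR}$, $\mathsf{NAND}$ and $\mathsf{IMPLY}^{\lor}$ dependencies of \cite{fazzinga}. Every set of AFs on $\A$ is the set of completions of some dep-IAF. We call a dep-IAF \textbf{separated} if no argument is both the source of an uncertain defeat and the target of one.

\subsection{ASPIC$^+$}

We follow \cite{mp,yg}. An \textbf{argumentation theory} has a language, a contrariness function $\overline{\,\cdot\,}$, strict rules ($\sto$), defeasible rules ($\Rightarrow$), a partial naming function for defeasible rules, axioms, and ordinary premises. The body of a rule is a finite, possibly empty, set of formulas. If $\varphi\in\overline{\psi}$, then $\varphi$ is a \textbf{contradictory} of $\psi$ when $\psi\in\overline{\varphi}$, and a \textbf{contrary} of $\psi$ otherwise. Every formula has a contradictory.

An \textbf{argument} is an axiom, an ordinary premise, or the result of applying a rule (its top rule) to one argument for each formula of the body. We consider theories with finitely many rules, premises and arguments.

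An argument $X$ \textbf{attacks} $Y$ on a subargument $Z$ of $Y$ in two situations. In the first, $Z$ is an ordinary premise or has a defeasible top rule, and the conclusion of $X$ is a contrary or a contradictory of that of $Z$. In the second, the conclusion of $X$ is a contrary or a contradictory of the name of the defeasible top rule of $Z$. Attacks of the first kind by a contradictory are \textbf{preference-dependent}. Given a relation $\leq$ among arguments, with strict part $<$, the argument $X$ \textbf{defeats} $Y$ if it has an attack on $Y$, on some $Z$, that is not preference-dependent or satisfies $X\not<Z$.

\begin{definition}[see \cite{yg}]
A \textbf{pref-ISAF} $\IS$ is an argumentation theory with two disjoint relations $\leq^F$ and $\leq^?$ among its arguments. Its \textbf{completions} are the AFs of arguments and defeats determined by the relations $\leq^*$ with ${\leq^F}\subseteq{\leq^*}\subseteq{\leq^F}\cup{\leq^?}$.
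\end{definition}

The agent thus knows that the pairs in $\leq^F$ hold and that the pairs outside ${\leq^F}\cup{\leq^?}$ do not. Our constructions use both kinds of knowledge.

\section{ASPIC$^+$ with uncertain lifted preferences}

\subsection{Definitions and examples}

A \textbf{priority} on a finite set is a strict partial order $\prec$, where $x\prec y$ means that $x$ is weaker. It is \textbf{total} if it is the strict part of a total preorder. A total priority is given by a \textbf{ranking}, that is, a map $w$ into $\mathbb{Q}$. Elements with the same value are \textbf{tied} and form a \textbf{level}. When the ranking is clear, expressions such as $x<y$, $x=y$ and $\min S$ refer to values.

\begin{definition}\label{def:lifting}
A \textbf{lifting of partial priorities} assigns to every priority a relation $\lt$ among the non-empty subsets of its domain, subject to the following conditions.
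\begin{itemize}
\item[(L1)] The truth value of $S\lt T$, called the \textbf{verdict} on $(S,T)$, depends only on the isomorphism type of $\ang{S\cup T,\prec,S,T}$.
\item[(L2)] $\lt$ is irreflexive and transitive.
\item[(L3)] $\{x\}\lt\{y\}$ iff $x\prec y$. Moreover, $S\lt T$ whenever $x\prec y$ for all $x\in S$ and $y\in T$.
\end{itemize}
A \textbf{lifting of total priorities} is defined likewise, on total priorities only. It is \textbf{level-based} if its verdicts depend only on the sets of values $w[S]$ and $w[T]$.
\end{definition}

\begin{example}\label{ex:liftings}
The \textbf{elitist} and \textbf{democratic} liftings \cite{mp} and the \textbf{dominance} lifting are defined for both kinds of priority. They put $S\lt T$ under the following conditions:
\[
\begin{array}{ll}
\Eli: & \exists x\in S\ \forall y\in T\ \ x\prec y,\\
\Dem: & \forall x\in S\ \exists y\in T\ \ x\prec y,\\
\Dom: & \forall x\in S\ \forall y\in T\ \ x\prec y.
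\end{array}
\]
On total priorities these read $\min S<\min T$, $\max S<\max T$ and $\max S<\min T$, and are level-based. Other level-based liftings compare median levels, compare minima and then maxima, or require both $\Eli$ and $\Dem$. We name two more.
\begin{itemize}
\item $\Lex$: the lowest level occupied by exactly one of $S$ and $T$ exists and is occupied by $S$.
\item $\Dem^+$: either $\max S<\max T$, or the maxima are equal, $S$ occupies one level and $T$ occupies several.
\end{itemize}
The last one is degenerate: it departs from $\Dem$ only by declaring that a one-level set becomes stronger when weaker elements are added.
\end{example}

The \textbf{link set} $\lambda(X)$ of an argument $X$ collects the elements that matter for its strength. Under \textbf{weakest link}, it consists of all defeasible rules and ordinary premises of $X$. Under \textbf{last link}, it is $\varnothing$ for an axiom, $\{\varphi\}$ for an ordinary premise $\varphi$, $\{r\}$ if the top rule $r$ is defeasible, and the union of the link sets of the immediate subarguments if the top rule is strict. We place rules and premises on one scale, whereas \cite{mp} orders them separately. The difference disappears in theories without premises, and all theories that we construct are of this kind.

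\begin{definition}
Fix a lifting $\lt$ and a link principle. A priority on the defeasible rules and ordinary premises of $\IS$ induces the asymmetric relation
\[
X\sqsubset Y\quad\text{iff}\quad\lambda(X)\neq\varnothing\ \text{ and }\ \big(\lambda(Y)=\varnothing\text{ or }\lambda(X)\lt\lambda(Y)\big).
\]
The priority is \textbf{compatible} with $\IS$ if ${\leq^F}\subseteq{\sqsubset}\subseteq{\leq^F}\cup{\leq^?}$. The \textbf{$\lt$-completions} of $\IS$ are the completions obtained by taking ${\leq^*}={\sqsubset}$ for a compatible priority, total or partial according to the kind of lifting.
\end{definition}

\begin{example}\label{ex:lex}
Take three defeasible rules $r,v,v'$ with empty bodies and heads $\alpha,q,q'$, and the strict rules $\alpha\sto\varphi$ and $q,q'\sto\chi$. Let $\varphi$ be a contradictory of both $q$ and $q'$. Write $X,Y,Y',W$ for the arguments for $\varphi,q,q',\chi$. Suppose that the agent knows only that $W$ is weaker than $X$ and that $Y$ and $Y'$ are not. This says that $\{v,v'\}\lt\{r\}$ and $r\leq v,v'$. Under $\Lex$, exactly one of $v,v'$ is then tied with $r$, and it may be either. Hence $X$ defeats exactly one of $Y$ and $Y'$.
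\end{example}

\subsection{Comparing sets of completions}

Without auxiliary arguments, no pref-ISAF reproduces even a single argument with an uncertain self-defeat \cite[Proposition~6]{yg}. We therefore compare completions after restriction.

\begin{definition}
A lifting $\lt$ \textbf{expresses} a dep-IAF if there are a pref-ISAF and a set $V$ of its arguments such that, after one bijective renaming of $V$, the restrictions of the $\lt$-completions to $V$ are exactly the completions of the dep-IAF. The lifting is \textbf{universal} if, under last link, such a pref-ISAF can be computed in polynomial time from every dep-IAF, together with the list of its arguments, in such a way that the arguments outside $V$ attack nothing.
\end{definition}

The last condition makes the translation preserve acceptance: intersection with $V$ maps the complete, grounded, preferred and stable extensions \cite{dung} of each $\lt$-completion bijectively onto those of its restriction. A universal lifting has no non-trivial threshold. Any class of dep-IAFs that contains all its sets of completions and is closed under restriction and renaming is as expressive as the class of all dep-IAFs.

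One dep-IAF will serve as a test. Let $\One$ have arguments $a,b,c$ and two completions, with defeat relations $\{\ang{a,b}\}$ and $\{\ang{a,c}\}$. It is separated, and Example~\ref{ex:lex} shows that $\Lex$ expresses it.

\begin{definition}
A lifting of total priorities is \textbf{min-closed} if every verdict under the pointwise minimum of two rankings equals the verdict under at least one of them. The \textbf{max-closed} liftings are defined likewise. So are the \textbf{$\cap$-closed} liftings of partial priorities, using the intersection of two priorities.
\end{definition}

On total priorities, $\Eli$ is min-closed and $\Dem$ is max-closed. On partial priorities, $\Dom$ is $\cap$-closed. If a lifting is closed under an operation, so is the set of priorities compatible with any pref-ISAF.

\subsection{Negative results}

We first describe the $\cap$-closed liftings. The \textbf{classes} of a pair $(S,T)$ are the non-empty sets among $S\setminus T$, $T\setminus S$ and $S\cap T$. A priority on $S\cup T$ is \textbf{symmetric} if it is invariant under all permutations within classes. Such a priority is given by a strict partial order on the classes, so there are at most $19$ of them.

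\begin{lemma}\label{lem:cap}
Let $\lt$ be $\cap$-closed.
\begin{enumerate}
\item On disjoint sets, $\lt$ coincides with $\Dom$.
\item For all $S,T$ there are symmetric priorities $\varnothing=P_0\subset\dots\subset P_k$, with alternating verdicts, such that the verdict under any priority $P$ is the one under the largest $P_i\subseteq P$.
\item If $S\lt\{z\}$ holds under a priority, it holds under every larger priority.
\end{enumerate}
\end{lemma}

\begin{proof}
(\textbf{1.}) Suppose that $S,T$ are disjoint and that $S\lt T$ under a priority $P\not\supseteq S\times T$. The verdict is also true under $S\times T$ and under every copy of $P$ obtained by permuting within $S$ and within $T$. These priorities have empty intersection, so $S\lt T$ under the empty priority. Add an element $z$ below just the elements of $S$, and an element $z'$ above just those of $T$. Then $\{z\}\lt S\lt T\lt\{z'\}$ although $z\nprec z'$, which contradicts (L2) and (L3).

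(\textbf{2.}) Given $P_i$, consider the priorities on $S\cup T$ that include $P_i$ and have the opposite verdict. Stop if there are none. Otherwise let $P_{i+1}$ be their intersection. It is symmetric and has the opposite verdict, and the claim follows.

(\textbf{3.}) For $z\notin S$ use item 1, and for $S=\{z\}$ use irreflexivity. In the remaining case there are two classes, so $k\leq1$ in item 2. It suffices to show that the verdict under the empty priority is false. If it were true, adding a new element $y$ above $z$ alone would give $S\lt\{z\}\lt\{y\}$, against item 1.
\end{proof}

The \textbf{row} of an argument in an AF is the set of arguments that it defeats.

\begin{proposition}\label{prop:negative}
Let $X$ be an argument of a pref-ISAF, and consider its rows in the $\lt$-completions.
\begin{enumerate}
\item For $\Eli$ on total priorities, under either link principle, the union of two rows is a row.
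\item For $\Dem$ on total priorities, under either link principle, and for $\Dem^+$ under last link, the intersection of two rows includes a row.
\item For a $\cap$-closed lifting under last link, the union of two rows is included in a row.
\end{enumerate}
In none of these cases does the lifting express $\One$.
\end{proposition}

\begin{proof}
If $\lambda(X)=\varnothing$, the row of $X$ does not depend on the priority, so assume otherwise. Let $Z$ range over the arguments on which $X$ has a preference-dependent attack. Each $\lambda(Z)$ is non-empty, and it is a singleton under last link.

(\textbf{1.}) Translate two compatible rankings $w,w'$ so that $\min\lambda(X)=0$ in both. Their pointwise minimum $u$ is compatible and also has $\min\lambda(X)=0$. In all three rankings, the attack on $Z$ succeeds iff $\min\lambda(Z)\leq0$. This holds under $u$ iff it holds under $w$ or under $w'$.

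(\textbf{2.}) Let $w,w'$ be compatible, and let $H$ be the set of elements that $w$ ranks strictly above all of $\lambda(X)$. Let $u$ order $H$ as $w$ does, and place all other elements below $H$, ordered as by $w'$. If $S\cup T$ meets $H$, the verdict on $(S,T)$ under $u$ is the one under $w$. For $\Dem^+$, note here that a set meeting $H$ occupies one level under $u$ iff it does under $w$. If $S\cup T$ misses $H$, the verdict is the one under $w'$. So $u$ is compatible.

Under $w$, we have $X\sqsubset Z$ iff $\lambda(Z)$ meets $H$; for $\Dem^+$ this uses that $\lambda(Z)$ is a singleton. Hence $X\sqsubset Z$ under $u$ iff $X\sqsubset Z$ under $w$ or under $w'$. The row under $u$ is therefore included in both given rows.

(\textbf{3.}) The intersection of two compatible priorities is compatible. By Lemma~\ref{lem:cap}(3), every attack that succeeds under either of them succeeds under the intersection.

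Each of the three properties survives restriction, and the rows $\{b\}$ and $\{c\}$ of $a$ in $\One$ violate all of them.
\end{proof}

\subsection{From constraints to frameworks}

For the positive results it is convenient to set the arguments aside. A \textbf{system} is a finite set of constraints $S\lt T$ or $S\nlt T$, where $S,T$ are non-empty finite sets of variables. A \textbf{solution} is a priority on the variables that satisfies all constraints. By (L3), systems can state $x\prec y$ and $x\nprec y$. For total priorities they can therefore state $x<y$, $x\leq y$ and $x=y$.

\begin{definition}\label{def:code}
A system \textbf{codes} $\dIA=\ang{\A,\D^F,\D^?,\Delta}$ if it has distinct variables $r_a$, for the sources $a$ of uncertain defeats, and $z_p$, for $p\in\D^?$, and a set $E$ of other variables, such that:
\begin{itemize}
\item each $r_a$ occurs only in constraints between singletons; and
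\item as the solution varies, the sets $\{p=\ang{a,b}\in\D^?\mid\{r_a\}\cup E\nlt\{z_p\}\}$ are exactly the models of $\Delta$.
\end{itemize}
A lifting is \textbf{coding} if such a system can be computed in polynomial time from every dep-IAF.
\end{definition}

We take $E=\varnothing$ unless stated otherwise. For total priorities it is enough to supply one variable $r$ in place of all the $r_a$, with no restriction on where it occurs, since we can then add fresh variables $r_a$ tied with $r$.

\begin{proposition}\label{prop:realise}
Every coding lifting is universal. Under weakest link, the same translation works for every separated dep-IAF.
\end{proposition}

\begin{proof}
Let $\Sigma$ code $\dIA$. We build a theory with no axioms, ordinary premises or rule names. Its rules are:
\begin{itemize}
\item for each variable $x$ other than the $r_a$, a rule $\Rightarrow q_x$, which we identify with $x$;
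\item for each $a\in\A$, a rule $\{q_{z_p}\mid p\in\D^?\text{ has target }a\}\Rightarrow\alpha_a$, which we identify with $r_a$ if that variable exists;
\item for each $a\in\A$, a rule $\{\alpha_a\}\cup\{q_x\mid x\in E\}\sto\varphi_a$;
\item for each non-singleton set $S$ occurring in $\Sigma$, a rule $\{q_x\mid x\in S\}\sto q_S$.
\end{itemize}
For $\ang{a,b}\in\D^F$, make $\varphi_a$ a contrary of $\alpha_b$. For $p=\ang{a,b}\in\D^?$, make $\varphi_a$ and $q_{z_p}$ contradictories. Give a fresh contradictory to each formula that lacks one.

There is exactly one argument for the head of each rule. Let $X_a$ be the argument for $\varphi_a$, and put $V=\{X_a\mid a\in\A\}$. For a set $S$ occurring in $\Sigma$, let $G_S$ be the argument for $q_S$ if $|S|>1$, and the argument with top rule $x$ if $S=\{x\}$. Under last link, $\lambda(G_S)=S$, and $\lambda(X_a)=\{r_a\}\cup E$ for each source $a$. If $\dIA$ is separated, the rules $r_a$ of sources have empty bodies, so these equalities also hold under weakest link.

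Let $\leq^F$ consist of the pairs $\ang{G_S,G_T}$ for which $S\lt T$ is in $\Sigma$. Let $\leq^?$ consist of all other pairs of arguments, except the $\ang{G_S,G_T}$ for which $S\nlt T$ is in $\Sigma$. (If $\Sigma$ contains a constraint and its negation, move some pair $\ang{X,X}$ to $\leq^F$, so that no priority is compatible.) A priority is compatible iff its restriction to the variables solves $\Sigma$, and every solution extends to a priority on all defeasible rules.

Only the $X_a$ attack anything. In particular, the argument for $q_{z_p}$ does not attack back, because $\varphi_a$ is derived by a strict rule. If $\ang{a,b}\in\D^F$, then $X_a$ always defeats $X_b$. If $p=\ang{a,b}\in\D^?$, then $X_a$ attacks $X_b$ just on the argument for $q_{z_p}$, and succeeds iff $\{r_a\}\cup E\nlt\{z_p\}$. There are no other attacks within $V$. Definition~\ref{def:code} now gives the claim.
\end{proof}

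\begin{remark}
As in \cite{yg}, we impose no closure conditions on theories. One may, however, close the strict rules above under transposition \cite{mp} and put all new pairs of arguments in $\leq^?$. No head of a strict rule, old or new, occurs in a body, so there are still finitely many arguments. The restrictions to $V$ are unchanged, although some new arguments attack members of $V$.
\end{remark}

\subsection{The classification for total priorities}

The first step holds for every lifting, level-based or not. A lifting compares a tie-free set with a singleton through an order statistic, and access to both a minimum and a maximum is already enough for coding.

\begin{proposition}\label{prop:extreme}
Every lifting of total priorities has at least one of the following properties.
\begin{enumerate}
\item It is coding.
\item $S\lt T$ whenever $S\cup T$ has no ties and $\min S<\min T$.
\item $S\lt T$ whenever $S\cup T$ has no ties and $\max S<\max T$.
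\end{enumerate}
\end{proposition}

\begin{proof}
Let $S=\{s_1<\dots<s_k\}$, and let $z$ be tied with no $s_i$. By (L1), the verdicts between $S$ and $\{z\}$ depend only on $k$ and on the number of elements of $S$ below $z$. By (L2) and (L3), the statement $S\lt\{z\}$ is false for $z<s_1$, is true for $z>s_k$, and stays true when $z$ rises. The symmetric remarks apply to $\{z\}\lt S$. So there are $i_k,j_k\in\{1,\dots,k\}$ such that
\[
S\lt\{z\}\iff s_{i_k}<z,\qquad\qquad\{z\}\lt S\iff z<s_{j_k}.
\]
For $h\in\{i_k,j_k\}$, and in the absence of ties, both $s_h<z$ and $z<s_h$ can thus be stated by a constraint.

Suppose that $h<k$. Form $S$ from two variables $x,y$, a chain of $h-1$ fresh variables required to lie below $x,y,z$, and a chain of $k-h-1$ fresh variables required to lie above them. We obtain a system $\Min(x,y;z)$ which, for \emph{pairwise distinct} values of $x,y,z$, can be satisfied iff $\min(x,y)<z$. If $h>1$, we use $h-2$ variables below and $k-h$ above. This gives a system $\Max(x,y;z)$ which, for pairwise distinct values, can be satisfied iff $z<\max(x,y)$. We assume nothing about either system on ties.

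\smallskip\noindent(\textbf{Case}: both systems are available, possibly from different $k$ and $h$.) We show that $\lt$ is coding. Take variables $r<d<m$, and $z_p<m$ for $p\in\D^?$. For a literal $\ell$, put
\[
(x_\ell,y_\ell)=(r,z_p)\ \text{ if }\ell=p,\qquad(x_\ell,y_\ell)=(z_p,d)\ \text{ if }\ell=\lnot p.
\]
For each clause $\ell_1\lor\dots\lor\ell_n$ of $\Delta$, take fresh variables $t_0,\dots,t_n$ above $m$, with $t_0<t_n$. For $1\leq j\leq n$, take a fresh $u_j$ and add
\[
\Min(y_{\ell_j},u_j;x_{\ell_j})\qquad\text{and}\qquad\Max(t_{j-1},u_j;t_j).
\]

Consider a solution and a clause. Some $j$ has $t_{j-1}<t_j$. The order $u_j<t_{j-1}<t_j$ would violate $\Max$, so $u_j\geq t_{j-1}>m$. If $x_{\ell_j}<y_{\ell_j}$, then $x_{\ell_j}<y_{\ell_j}<u_j$, which violates $\Min$. Hence $y_{\ell_j}\leq x_{\ell_j}$. This means that $z_p\leq r$ if $\ell_j=p$, and that $z_p\geq d>r$ if $\ell_j=\lnot p$. So $\{p\mid z_p\leq r\}$ is a model of $\Delta$.

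Conversely, let $M$ be a model. Put $z_p<r$ for $p\in M$, and $d<z_p<m$ for $p\notin M$. Then $y_\ell<x_\ell$ for true literals and $x_\ell<y_\ell$ for false ones. In each clause, start with a sufficiently large $t_0$, and let $t_j-t_{j-1}$ be $n$ if $\ell_j$ is true and $-1$ otherwise. Some literal is true, so $t_0<t_n$. If $\ell_j$ is true, put $u_j$ above all the $t_i$. If it is false, put $u_j$ below $r$ and all the $z_p$. In each instance of $\Min$ and $\Max$, the three values are distinct and satisfy the required inequality. This gives a solution with $\{p\mid z_p\leq r\}=M$.

\smallskip\noindent(\textbf{Case}: one of the systems is unavailable.) If $\Max$ is unavailable, then $i_k=j_k=1$ for all $k$. Given $S,T$ as in item 2, insert a new element $z$ between the two lowest elements of $S\cup T$. Then $S\lt\{z\}\lt T$, and item 2 follows. If $\Min$ is unavailable, then $i_k=j_k=k$ for all $k$, and item 3 follows symmetrically.
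\end{proof}

It remains to see what happens when the extreme elements of two sets are tied.

\begin{theorem}\label{thm:total}
For a level-based lifting $\lt$ of total priorities, the following are equivalent.
\begin{enumerate}
\item $\lt$ is none of $\Eli$, $\Dem$ and $\Dem^+$.
\item $\lt$ is coding.
\item $\lt$ is universal.
\item $\lt$ expresses $\One$ under last link.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:realise} gives $2\Rightarrow3$, the step $3\Rightarrow4$ is trivial, and Proposition~\ref{prop:negative} gives $4\Rightarrow1$. We prove $1\Rightarrow2$.

The \emph{dual} of a lifting places $S$ below $T$ under $w$ iff the lifting places $T$ below $S$ under $-w$. The dual of a level-based lifting is again one, and $\Eli$ and $\Dem$ are dual to each other. To \emph{reverse} a system is to swap the two sides of each constraint and read the result with the dual lifting. This replaces each solution $w$ by $-w$.

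We may assume that $\lt$ satisfies item 2 or item 3 of Proposition~\ref{prop:extreme}. Let $\bl$ be $\lt$ in the first case, and its dual in the second. As $\bl$ is level-based, we can replace each level of $S\cup T$ by a single element. Therefore, even in the presence of ties,
\begin{equation}\label{eq:refine}
\min S<\min T\quad\text{implies}\quad S\bl T.
\end{equation}

Systems for $\bl$ can state that $c=\min(v_1,\dots,v_n)$. To do so, require $c\leq v_i$ for all $i$, and deny that $\{c,v_1,\dots,v_n\}\bl\{v_1,\dots,v_n\}$. If $c$ is below every $v_i$, this denial contradicts \eqref{eq:refine}. If $c$ is tied with some $v_i$, the two sets occupy the same levels, and the denial holds by irreflexivity.

\smallskip\noindent(\textbf{Case A}: for some disjoint $S,T$, two rankings of $S\cup T$ have the same lowest level $K$ but different verdicts for $\bl$.) By \eqref{eq:refine} and asymmetry, $K$ meets both $S$ and $T$. Merging adjacent levels above $K$, one pair at a time, leads from both rankings to the same two-level priority. So some single merge of two adjacent levels above $K$ changes the verdict.

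Take the ranking just before this merge. Replace $K\cap S$ by a variable $x$, replace $K\cap T$ by a variable $y$, and replace each higher level by one variable. Let $S',T'$ be the resulting images of $S,T$; they may overlap. Let $s$ and $t$ be the variables of the lower and the upper of the two merged levels. Define $C^+(x,y,s,t)$ to consist of $S'\bl T'$ together with constraints that keep the remaining variables in their original order: above $x$ and $y$, and below $s$ or above $t$ as the case may be. These remaining variables are fresh in each use. Define $C^-$ in the same way, with $S'\bl T'$ denied.

If $x,y<s\leq t$, the remaining variables can always be placed, and the verdict does not depend on how this is done. It is true if $x<y$ and false if $y<x$. If $x=y$, it takes opposite values for $s=t$ and $s<t$. Now assume $c\leq v<s\leq t$, and consider $C^+(c,v,s,t)$ and $C^-(v,c,s,t)$. Both can be satisfied when $c<v$. When $v=c$, one of them says $s=t$ and the other says $s<t$. Under this assumption we can thus state either of the implications
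\[
v=c\ \to\ s=t,\qquad\qquad v=c\ \to\ s<t.
\]

Given $\Delta$, take a variable $c$, a variable $v_\ell$ for each literal, and variables $s_p,t_p$ for each $p\in\D^?$. Require:
\begin{itemize}
\item $c\leq v_\ell<s_p\leq t_p$, for all $\ell$ and $p$;
\item $c=\min(v_{\ell_1},\dots,v_{\ell_n})$, for each clause $\ell_1\lor\dots\lor\ell_n$;
\item $v_p=c\to s_p=t_p$ and $v_{\lnot p}=c\to s_p<t_p$, for each $p$.
\end{itemize}
In a solution, each clause has a literal with $v_\ell=c$, and this literal is true in $\{p\mid s_p=t_p\}$. Conversely, given a model $M$, put $c=0$, put $v_\ell=0$ for true literals and $v_\ell=1$ for false ones, and choose $1<s_p\leq t_p$ with equality iff $p\in M$. This choice is still possible if all the $s_p$ are one variable, or if all the $t_p$ are.

If $\bl$ is $\lt$, take $s_p=r$ and $t_p=z_p$. If $\bl$ is the dual, take $t_p=r$ and $s_p=z_p$, and reverse the system. In either case we obtain a system for $\lt$ in which $r\leq z_p$ always holds and the sets $\{p\mid z_p=r\}$ are exactly the models. So $\lt$ is coding.

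\smallskip\noindent(\textbf{Case B}: otherwise.) Take two sets of values with the same minimum, and realise them by disjoint sets $S,T$. Merging all levels above the lowest one does not change the verdict. If both sets occupy several levels, or both occupy one, they then occupy the same levels, and the verdict is false. So $\bl$ is determined by how it compares the sets of values $\{0\}$ and $\{0,1\}$. If it ranks neither below the other, it is $\Eli$, and $\lt$ is $\Eli$ or $\Dem$, which is excluded. Hence either
\[
\text{(i)}\ \ \{0\}\bl\{0,1\}\qquad\text{or}\qquad\text{(ii)}\ \ \{0,1\}\bl\{0\}.
\]
Take variables $c$ and $v_\ell$. For each $p$, require $c=\min(v_p,v_{\lnot p})$, together with $\{c\}\bl\{v_p,v_{\lnot p}\}$ in case (i), or $\{v_p,v_{\lnot p}\}\bl\{c\}$ in case (ii). This says that one of $v_p,v_{\lnot p}$ is tied with $c$ and the other is above $c$. For each clause, require $c=\min(v_{\ell_1},\dots,v_{\ell_n})$. The sets $\{p\mid v_p=c\}$ are then exactly the models of $\Delta$.

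If $\bl$ is $\lt$, take $r=c$ and $z_p=v_p$. If $\bl$ is the dual, case (ii) would make $\lt$ equal to $\Dem^+$, so (i) holds. Reverse the system, so that $v_\ell\leq c$ for all $\ell$, and add a variable $e<c$. By the duals of (i) and \eqref{eq:refine}, we have $\{c,e\}\lt\{v_{\lnot p}\}$ iff $v_{\lnot p}=c$. Thus $\{c,e\}\nlt\{v_{\lnot p}\}$ iff $v_p=c$. The choice $r=c$, $E=\{e\}$ and $z_p=v_{\lnot p}$ shows that $\lt$ is coding.
\end{proof}

This characterises the two standard liftings by their expressive power.

\begin{corollary}
Among the level-based liftings of total priorities for which $x<y$ implies $\{y\}\nlt\{x,y\}$, exactly two are not universal: the elitist and the democratic one.
\end{corollary}

\subsection{The classification for partial priorities}

For partial priorities we need no assumption beyond (L1)--(L3). A \textbf{fork} is a system $F$ with two distinguished statements $F^0$ and $F^1$, of the form $x^0\prec y^0$ and $x^1\prec y^1$, such that every solution satisfies at least one of them, and for each $i\in\{0,1\}$ some solution $P^i$ satisfies $F^i$ but not $F^{1-i}$.

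\begin{lemma}\label{lem:fork}
Every lifting of partial priorities that is not $\cap$-closed has a fork.
\end{lemma}

\begin{proof}
There are $S,T$ and priorities $Q,Q'$ on $S\cup T$ with the same verdict $\beta$, such that $L=Q\cap Q'$ has the opposite verdict. Let $\mathcal{M}$ be the set of inclusion-minimal priorities among those that include $L$ and have verdict $\beta$. If $\mathcal{M}$ had only one member, it would be included in both $Q$ and $Q'$, and so would equal $L$. Hence $|\mathcal{M}|\geq2$.

Choose distinct $P^0,P^1\in\mathcal{M}$ whose union $U$ is inclusion-minimal, and choose pairs $e^0\in P^0\setminus P^1$ and $e^1\in P^1\setminus P^0$. Let $F$ state that the verdict on $(S,T)$ is $\beta$, that all pairs of $L$ hold, and that no pair outside $U$ holds. Let $F^i$ state that $e^i$ holds. Both $P^0$ and $P^1$ are solutions of the required kind. A solution that omits $e^0$ includes some $N\in\mathcal{M}$, and $N\cup P^1\subseteq U\setminus\{e^0\}$. The choice of $U$ forces $N=P^1$, so the solution contains $e^1$.
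\end{proof}

\begin{theorem}\label{thm:partial}
For a lifting $\lt$ of partial priorities, the following are equivalent.
\begin{enumerate}
\item $\lt$ is not $\cap$-closed.
\item $\lt$ is coding.
\item $\lt$ is universal.
\item $\lt$ expresses $\One$ under last link.
\end{enumerate}
These conditions hold whenever $\lt$ differs from $\Dom$ on some pair of disjoint sets, and in particular for $\Eli$ and $\Dem$.
\end{theorem}

\begin{proof}
The last sentence follows from Lemma~\ref{lem:cap}(1). By Propositions~\ref{prop:negative} and \ref{prop:realise}, only $1\Rightarrow2$ remains.

To \emph{exclude} a list of statements $x_1\prec y_1,\dots,x_n\prec y_n$ is to add the constraints $y_j\prec x_{j+1}$, for $j<n$, and $x_1\nprec y_n$. By transitivity, no solution then satisfies the whole list.

Given $\dIA$, delete tautologies and repeated literals from $\Delta$, so that no clause mentions a propositional variable twice. For each $p\in\D^?$, add a propositional variable $p'$ and the clauses $p\lor\lnot p'$ and $\lnot p\lor p'$. Call the result $\Delta'$. Our system is built from disjoint copies of the fork of Lemma~\ref{lem:fork}.
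\begin{itemize}
\item For each propositional variable $q$, take a copy $F_q$. Write $F[q]$ for $F_q^1$ and $F[\lnot q]$ for $F_q^0$.
\item For each clause $\ell_1\lor\dots\lor\ell_n$, take copies $G_1,\dots,G_n$. Exclude $(G_1^0,\dots,G_n^0)$. For each $j$, exclude $(G_j^1,F[\bar\ell_j])$, where $\bar\ell_j$ is the complementary literal.
\item For each $p=\ang{a,b}\in\D^?$, take a copy $H_p$. If $H_p^0$ is the statement $x\prec y$, require $r_a\prec x$ and $y\prec z_p$. Exclude $(H_p^1,F_{p'}^0)$ and $(r_a\prec z_p,\,F_p^1)$.
\end{itemize}

Consider a solution, and call $q$ true iff $F_q^1$ holds. Each clause has a $j$ for which $G_j^0$ fails. Then $G_j^1$ holds and $F[\bar\ell_j]$ fails, so $\ell_j$ is true. We therefore have a model of $\Delta'$. If $p$ is true, the last exclusion gives $r_a\nprec z_p$. If $p$ is false, so is $p'$. Then $F_{p'}^0$ holds, $H_p^1$ fails and $H_p^0$ holds, which gives $r_a\prec z_p$. Hence $\{p=\ang{a,b}\mid r_a\nprec z_p\}$ is a model of $\Delta$.

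Conversely, extend a model $M$ of $\Delta$ to $\Delta'$. Order each $F_q$, $G_j$ and $H_p$ by $P^i$, where $i$ is the truth value of $q$, $\ell_j$ and $p$, respectively. Add the other required pairs $x\prec y$, and take the transitive closure. Regard each copy of the fork, each $r_a$ and each $z_p$ as a node. The added pairs give the arcs
\[
G_j\to G_{j+1},\qquad G_j\to F_q,\qquad r_a\to H_p\to z_p\to F_p,\qquad H_p\to F_{p'},
\]
where $q$ is the variable of $\ell_j$. Each arc comes from a single pair. The graph is acyclic, so the closure is a priority and adds no pair within a node. All copies of the fork are thus satisfied.

The only path from $r_a$ to $z_p$ passes through $H_p$. So $r_a\prec z_p$ iff $H_p^0$ holds, that is, iff $p\notin M$. For each exclusion there is likewise just one path from the node of $x_1$ to the node of $y_n$, because the $F_q$ are sinks and no clause repeats a variable. Following that path, we see that $x_1\prec y_n$ holds only if every statement of the excluded list holds. This never happens. Each clause has a true literal, a literal and its complement are not both true, $p$ and $p'$ have the same value, and $r_a\prec z_p$ fails when $p$ is true. We have obtained a solution that yields $M$. The fork has constant size, so the construction is polynomial.
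\end{proof}

Propositions~\ref{prop:negative} and \ref{prop:realise} also give the following.

\begin{corollary}\label{cor:weakest}
Under weakest link, each lifting shown to be universal in Theorem~\ref{thm:total} or \ref{thm:partial} expresses every separated dep-IAF, by a polynomial-time translation whose auxiliary arguments attack nothing. On total priorities, $\Eli$ and $\Dem$ do not express the separated dep-IAF $\One$.
\end{corollary}

\begin{remark}
Some restriction is unavoidable under weakest link. Suppose that $X$ and $Y$ attack each other and that neither defeats the other under $\Dom$. Then $X\sqsubset Z$ and $Y\sqsubset Z'$ for subarguments $Z$ of $Y$ and $Z'$ of $X$ with non-empty link sets. Any $z\in\lambda(Z)\subseteq\lambda(Y)$ and $z'\in\lambda(Z')\subseteq\lambda(X)$ would satisfy $z'\prec z\prec z'$, which is impossible.
\end{remark}

\subsection{A complexity dichotomy}

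Once a lifting is fixed, the agent's information may be inconsistent. The \textbf{consistency problem} asks whether a pref-ISAF, given with the list of its arguments, has a $\lt$-completion. We use the following result, in which an operation \emph{preserves} a relation if the relation is closed under applying it coordinatewise.

\begin{fact}[Bodirsky and K\'ara \cite{bk}]\label{fact:bk}
Let $\Gamma$ be a set of relations that are first-order definable in $\ang{\mathbb{Q},<}$. Either some finite subset of $\Gamma$ has an NP-complete constraint satisfaction problem, or $\Gamma$ is preserved by a constant operation, by one of the binary operations $\min$, $\mathit{mi}$, $\mathit{mx}$, $\mathit{ll}$, or by the dual $-g(-x,-y)$ of one of these operations $g$.
\end{fact}

We need only two consequences of the definitions in \cite{bk}. Neither $\mathit{mx}$ nor its dual preserves $\leq$. Each of $\mathit{mi}$, $\mathit{ll}$ and their duals is injective on $\{1,2\}^2$.

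\begin{theorem}\label{thm:complexity}
Fix either link principle and a lifting whose verdicts are computable in polynomial time. For a lifting of total priorities, consistency is in P if the lifting is min-closed or max-closed, and is NP-complete otherwise. For a lifting of partial priorities, consistency is in P if the lifting is $\cap$-closed, and is NP-complete otherwise.
\end{theorem}

\begin{proof}
Compatibility is a system of constraints on link sets, apart from comparisons involving an empty link set, which can be checked directly. Conversely, the arguments $G_S$ from the proof of Proposition~\ref{prop:realise} turn any system into a pref-ISAF. It therefore suffices to consider the solvability of systems, which is in NP.

\smallskip\noindent(\textbf{Hardness.}) For a coding lifting, propositional satisfiability reduces to solvability. By Theorem~\ref{thm:partial}, this covers partial priorities. So consider a lifting of total priorities that is not coding, min-closed or max-closed. Let $\Gamma$ consist of the relations on $\mathbb{Q}$ defined by single constraints. They are first-order definable by (L1), and they include $<$ and $\leq$. Thus $\Gamma$ is not preserved by a constant, by $\min$ or $\max$, or by $\mathit{mx}$ or its dual.

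Suppose that another operation $g$ of Fact~\ref{fact:bk} preserves $\Gamma$. Put $S=\{x_1,x_2\}$ and $T=\{y_1,y_2\}$, and consider the rankings
\begin{equation}\label{eq:two}
(x_1,x_2,y_1,y_2)=(1,2,1,2)\qquad\text{and}\qquad(x_1,x_2,y_1,y_2)=(2,1,1,2).
\end{equation}
Each has an automorphism that swaps $S$ and $T$, so neither $S\lt T$ nor $T\lt S$ holds in it. The same must be true after applying $g$. But $g$ preserves $\leq$ and is injective on $\{1,2\}^2$, so the resulting ranking has no ties, with $y_1$ lowest and $y_2$ highest. Proposition~\ref{prop:extreme} gives $T\lt S$ or $S\lt T$, a contradiction. Fact~\ref{fact:bk} now gives NP-hardness. Variables repeated within a constraint can be replaced by tied copies.

\smallskip\noindent(\textbf{$\cap$-closed liftings.}) We maintain a priority $Q$ that is included in every solution, starting with $\varnothing$. If $Q$ satisfies all constraints, we accept. Otherwise take a violated constraint, and compute its chain from Lemma~\ref{lem:cap}(2) by testing the symmetric priorities. Let $P_i$ be the largest member included in $Q$. Every solution must include $P_{i+1}$. We reject if $P_{i+1}$ does not exist or $Q\cup P_{i+1}$ has a cycle. Otherwise we replace $Q$ by the transitive closure of $Q\cup P_{i+1}$. Each round adds a pair.

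\smallskip\noindent(\textbf{Min-closed liftings.}) We adapt the method of \cite{bk}, which builds a solution from the lowest level upwards, to constraints of unbounded size. View a constraint as a set $R$ of rankings of its variables. This set is order-invariant, closed under $\min$, invariant under permutations within at most three classes, and decidable in polynomial time. The minimum of all permuted copies of a member of $R$ is constant on each class. So a bounded number of tests finds a member $w_R$, or shows that $R$ is empty, in which case we reject.

Call a set $K$ \emph{allowed} for $R$ if it is empty or is the lowest level of a member of $R$. Write $w^K$ for the ranking $w$ with $K$ moved to a new lowest level. If $K$ is non-empty and allowed and $w\in R$, then $w^K\in R$. To see this, stretch a witness for $K$ until $K$ lies below all values of $w$ and the other variables lie above them, and take the minimum with $w$. Thus $K$ is allowed iff $w_R^K\in R$.

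Allowed sets are closed under union: align the lowest values of two witnesses and take the minimum. So each set $Z$ has a largest allowed subset. By symmetry, this subset is the intersection of $Z$ with a union of classes, and it can be found by a bounded number of tests.

Start with the set $Z$ of all variables. While the part of $Z$ occurring in some constraint is not allowed for it, shrink that part to its largest allowed subset. The lowest level of every solution remains inside $Z$, so we reject if $Z$ becomes empty. Otherwise, any solution $w$ gives a solution $w^Z$, and we may fix $Z$ as the lowest level. The constraints that this leaves on the other variables have the same four properties. We repeat the procedure on them, and accept when no variable is left.

Max-closed liftings are handled by reversing the system.
\end{proof}

\begin{example}
Theorem~\ref{thm:complexity} also applies to liftings that are not level-based. On total priorities, the disjoint elitist comparison $\min(S\setminus T)<\min(T\setminus S)$, with $\min\varnothing=\infty$ (cf.\ \cite{young}), is min-closed, so its consistency problem is in P. Leximin with multiplicities puts $S\lt T$ if $S$ has more elements on the lowest level where the numbers differ. The rankings \eqref{eq:two} show that it is neither min-closed nor max-closed, so its consistency problem is NP-complete.
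\end{example}

\section{Conclusion}

\paragraph{Recap.} The table summarises the results under last link. Its last column assumes polynomial-time verdicts. Hardness for $\Dem^+$ follows by reversing the system of Case B(ii) in the proof of Theorem~\ref{thm:total}.

\begin{center}
\begin{tabular}{llll}
\hline
Priorities & Lifting & Expressivity & Consistency\\
\hline
total & $\Eli$, $\Dem$ & cannot express $\One$ & in P\\
total & $\Dem^+$ & cannot express $\One$ & NP-complete\\
total & any other level-based & universal & NP-complete\\
partial & $\cap$-closed, e.g.\ $\Dom$ & cannot express $\One$ & in P\\
partial & any other, e.g.\ $\Eli$, $\Dem$ & universal & NP-complete\\
\hline
\end{tabular}
\end{center}

Within these classes, a lifting that can say ``$a$ defeats exactly one of $b$ and $c$'' can express every dependency, and can do so at polynomial cost. In particular, for the standard liftings of ASPIC$^+$, a non-trivial threshold closed under restriction exists when priorities are total and does not exist when they may be partial.

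\paragraph{Future work.} For total priorities and liftings that are not level-based, we have classified complexity, but Proposition~\ref{prop:extreme} gives only a necessary condition for non-universality. The cases left open agree, in the absence of ties, with the elitist lifting whenever the minima differ, or with the democratic lifting whenever the maxima differ. It also remains to determine which non-separated dep-IAFs a lifting expresses under weakest link. Finally, our constructions use knowledge about comparisons between arguments, as pref-ISAFs permit. The classification may change if the agent's knowledge is confined to comparisons between single rules.

\end{document}
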